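\documentclass[authoryear,preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Risk-Sensitive LQG Mean Field Games with Common Noise:\\
A Short Verification Proof without Change of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the theorem of Ren and Firoozi on
linear-quadratic-Gaussian (LQG) mean field games with common noise and
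exponential cost. The agents are risk-averse, their quadratic costs are convex,
and their initial states are i.i.d.\ and integrable. The theorem states that if
the associated Riccati equations (one of which we correct) have a solution over
the whole horizon, then the resulting linear feedback is optimal for each agent
and forms a Nash equilibrium of the infinite-population game.

The original proof and the shorter method of completing squares both depend on
showing that a stochastic exponential is a probability density. We replace this
step by one application of It\^o's formula to a bounded rational function of
the exponentiated cost. The proof needs neither Girsanov's theorem, nor the
criteria of Novikov and Bene\v{s}, nor moment estimates for the state. It covers
all progressively measurable controls with square-integrable paths.
\end{abstract}

\begin{keyword}
Mean field games \sep risk-sensitive control \sep common noise \sep
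Riccati equations \sep completion of squares \sep verification theorem.
\end{keyword}

\end{frontmatter}

\section{Introduction}

\subsection{Literature Review}

Mean field game (MFG) theory, initiated by \citet{HMC2006} and \citet{LL2007},
studies a game among many small agents through its infinite-population limit.
In the limit each agent solves a control problem against the mean field, and
the mean field must in turn be reproduced by the optimally controlled
population. When the agents share a source of noise, the mean field is itself
a stochastic process.

Risk aversion is commonly modeled by exponentiating the accumulated cost before
taking its expectation. \citet{Jacobson1973} solved the single-agent
linear-quadratic-Gaussian (LQG) problem of this kind, and \citet{TZB2014} and
\citet{MB2017} studied MFGs with such costs. \citet{RF2024} treat LQG
risk-sensitive MFGs with several types of agents and a common noise. Their main
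result (Theorems 3--5 there) is that a linear feedback, whose coefficients solve
a coupled Riccati system, is optimal and yields a Nash equilibrium of the
limiting game. Following the variational method of \citet{LFB2023}, they compute
a G\^ateaux derivative, change the probability measure, and identify an adjoint
process by martingale representation.

The shortest route to such results that we know is the direct method of
\citet{DP2012} and \citet{Duncan2013}. It was applied to MFGs by \citet{DT2014},
and completion of squares is also used by \citet{CH2026} for graphon games. The
method writes the exponentiated cost of a control $u$ as the product of a factor
independent of $u$, a factor at least one, and a stochastic exponential
$\mathcal{E}^u_T$. The algebra is brief, and the difficulty is to show that
$\E[\mathcal{E}^u_T]=1$ for each competing control. For this,
\citet{DT2014} invoke the criterion of Bene\v{s}
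\citep[Corollary 3.5.16]{KS1991}. That criterion rests on Novikov's theorem,
applied on short subintervals together with a Gaussian maximal estimate. It also
requires the state to grow at most linearly in the Brownian path, which holds
under linear feedback but not under an arbitrary control. \citet{HJXX2023}
discuss this obstacle and reach all controls of finite cost by combining
quadratic backward stochastic differential equations with a change of measure.

There is a large literature on when a local martingale is a martingale.
\citet{DS2002} give an integral test for driftless scalar diffusions, and a
diffusion coefficient of order $y\sqrt{\log y}$ at infinity passes it.
\citet{KL2014}, following Hitsuda, extend the criterion of Bene\v{s} by
estimating $\E[\mathcal{E}\log\mathcal{E}]$ under localized changes of measure.
Test functions with an exponential time factor are a classical tool for
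non-explosion \citep{Khasminskii2012}. Lemma~\ref{lem:key} below belongs to this
circle of ideas.

\subsection{Problem Description}

This paper reproves the main result of \citet{RF2024} for their general model,
with any number of types, any dimensions, and possibly degenerate noise. As in
that work, the agents are risk-averse and the quadratic costs are convex. We
make explicit the conditions without which the statement is undefined: the
initial states and the drift offsets are integrable, and the Riccati system has
a solution on the whole horizon. One of the Riccati equations is misprinted in
\citet{RF2024}, and we use its corrected form (Remark~\ref{rem:blocks}).

Our starting point is to keep the three factors of the direct method together.
Let $Y$ be the exponential of the cost already paid plus the candidate
cost-to-go, scaled by the degree of risk aversion. Both terms are nonnegative,
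and the squared gradient of a nonnegative quadratic form is bounded by a
multiple of the form. Hence the squared relative volatility of $Y$ is at most
$c\log Y$, with the same constant $c$ for every control. This scalar inequality
is enough to compute $\E[Y_T]$, and the question of whether $\mathcal{E}^u$ is a
martingale never arises.

Under the assumptions above, the paper contributes the following.
\begin{itemize}
\item The change of measure and the martingale criteria behind it are replaced
by Lemma~\ref{lem:key}. Its proof uses only It\^o's formula, Fatou's lemma and
monotone convergence.
\item An exact cost formula is obtained under the original measure for every
progressively measurable control with square-integrable paths
(Theorem~\ref{thm:opt}). It gives at once the optimality of the feedback, the
optimal cost and, when that cost is finite, uniqueness of the optimal control.
The Nash property of the infinite-population game then holds against all such
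deviations (Theorem~\ref{thm:nash}).
\end{itemize}
The algebra is not new. The completion of squares is that of
\citet{Duncan2013}, the mean field is appended to the state as in
\citet{Huang2010} and \citet{RF2024}, and appending a constant coordinate is a
standard device. What we have not found in earlier work is Lemma~\ref{lem:key},
which allows an arbitrary nonnegative drift, and its use for verification.

\subsection{Paper Organization}

Sections~\ref{sec:finite} and~\ref{sec:infinite} describe the model and its
infinite-population limit. Section~\ref{sec:sol} contains the entire proof.
Section~\ref{sec:bank} gives a sufficient condition for solvability of the
Riccati system in an interbank market model, and Section~\ref{sec:concl}
concludes.

\section{Finite-Population Model}\label{sec:finite}

This section fixes the data of the model. The finite game serves only to
motivate its limit. We write $\|y\|_M^2=y^\top My$ and use $|\cdot|$ for the
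Euclidean norm.

\subsection{Dynamics}

The agents $i=1,2,\dots$ are partitioned into types
$\mathcal{I}_1,\dots,\mathcal{I}_K$. In the game among the first $N$ agents,
$N_k$ are of type $k$, and the state $x^i_t\in\R^n$ of an agent
$i\in\mathcal{I}_k$ evolves on $[0,T]$ according to
\begin{equation}\label{eq:finite}
dx^i_t=\bigl(A_kx^i_t+F_kx^{[N]}_t+B_ku^i_t+b_k(t)\bigr)dt
+\sigma_k\,dw^i_t+\sigma_0\,dw^0_t,
\qquad x^{[N]}_t=\frac1N\sum_{j=1}^Nx^j_t .
\end{equation}
Here $u^i_t\in\R^m$ is the control, and $w^0,w^1,\dots$ are independent
$r$-dimensional Brownian motions, of which $w^0$ is the common noise. The
coefficient matrices are constant, and $b_k$ is a deterministic integrable
function.

\subsection{Filtration and Controls}

We work on $(\Omega,\mathcal{F},(\mathcal{F}_t),\mathbb{P})$, where the
filtration satisfies the usual conditions and the $w^j$ are jointly
$(\mathcal{F}_t)$-Brownian motions. The admissible set $\mathcal{U}$ consists of
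all progressively measurable $\R^m$-valued processes $u$ with
$\int_0^T|u_t|^2dt<\infty$ almost surely. It contains the square-integrable
linear feedback controls admitted by \citet{RF2024}.

\begin{assumption}\label{ass:init}
The initial states $x^i_0$ are $\mathcal{F}_0$-measurable, i.i.d.\ and
integrable, with mean $\mu$. In particular, they are independent of the Brownian
motions.
\end{assumption}

\subsection{Cost Functional}

Let $y^i_t=x^i_t-H_kx^{[N]}_t-\eta_k$ be the tracking error of agent
$i\in\mathcal{I}_k$, where $H_k\in\R^{n\times n}$ and $\eta_k\in\R^n$. For a
given $\gamma_k>0$, the agent minimizes
\begin{equation}\label{eq:cost}
\gamma_k\log\E\exp\biggl(\frac1{\gamma_k}\Bigl(g^k(y^i_T)
+\int_0^Tf^k(y^i_t,u^i_t)\,dt\Bigr)\biggr),
\end{equation}
where
\[
g^k(y)=\tfrac12\|y\|^2_{\hat Q_k},\qquad
f^k(y,u)=\tfrac12\|y\|^2_{Q_k}+y^\top S_ku+\tfrac12\|u\|^2_{R_k}.
\]

\begin{assumption}\label{ass:convex}
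The matrices $\hat Q_k,Q_k,R_k$ are symmetric, with $\hat Q_k\ge0$, $R_k>0$ and
$Q_k-S_kR_k^{-1}S_k^\top\ge0$.
\end{assumption}

It follows that $g^k\ge0$ and
$2f^k(y,u)=\|y\|^2_{Q_k-S_kR_k^{-1}S_k^\top}+\|u+R_k^{-1}S_k^\top y\|^2_{R_k}\ge0$.
The cost is therefore well defined in $[0,\infty]$.

\section{Infinite-Population Model}\label{sec:infinite}

In this section the average state is replaced by a mean field.

\begin{assumption}\label{ass:prop}
Each $\mathcal{I}_k$ is infinite, and $N_k/N\to\pi_k$ as $N\to\infty$.
\end{assumption}

\subsection{Dynamics and Cost Functional}

Put $F^\pi_k=[\pi_1F_k\ \cdots\ \pi_KF_k]$ and
$H^\pi_k=[\pi_1H_k\ \cdots\ \pi_KH_k]$. A mean field is a continuous adapted
$\R^{Kn}$-valued process $\bar x$, with blocks $\bar x^1,\dots,\bar x^K$. Given
$\bar x$, the state of agent $i\in\mathcal{I}_k$ solves
\begin{equation}\label{eq:state}
dx^i_t=\bigl(A_kx^i_t+F^\pi_k\bar x_t+B_ku^i_t+b_k(t)\bigr)dt
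+\sigma_k\,dw^i_t+\sigma_0\,dw^0_t ,
\end{equation}
and its cost $J^{i,\infty}(u^i)$ is \eqref{eq:cost} with
$y^i_t=x^i_t-H^\pi_k\bar x_t-\eta_k$.

\subsection{Mean Field Consistency}

The mean field is \emph{consistent} with the agents' controls if, for each $k$
and $t$,
\begin{equation}\label{eq:consistent}
\bar x^k_t=\lim_{N\to\infty}\frac1{N_k}\sum_{j\in\mathcal{I}_k,\;j\le N}x^j_t
\qquad\text{almost surely.}
\end{equation}

\section{Solutions to the Infinite-Population Model}\label{sec:sol}

We first write the Riccati system as one matrix equation per type. We then
prove a lemma on scalar It\^o processes, and deduce optimality and the Nash
property.

\subsection{Control Coefficients}

Set $d=n+Kn+1$. The extended state of agent $i$ is the column vector
$z_t=(x^i_t,\bar x_t,1)\in\R^d$, and matrices are partitioned accordingly. Let
$\one\in\R^{Kn\times n}$ consist of $K$ stacked identity matrices, and let
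$\mathbf{e}_k\in\R^{n\times Kn}$ be given by $\mathbf{e}_k\bar x=\bar x^k$.
Define
\[
L_k=\begin{bmatrix}I_n&-H^\pi_k&-\eta_k\end{bmatrix},\qquad
\bB_k=\begin{bmatrix}B_k\\0\\0\end{bmatrix},\qquad
\Sigma_k=\begin{bmatrix}\sigma_k&\sigma_0\\0&\one\sigma_0\\0&0\end{bmatrix}.
\]
The unknowns are symmetric matrices $P^k_t$, which determine gains $G^k_t$:
\[
P^k=\begin{bmatrix}\Pi^k&\Lambda^k&\Upsilon^k\\
(\Lambda^k)^\top&\Delta^k&\Gamma^k\\
(\Upsilon^k)^\top&(\Gamma^k)^\top&\phi^k\end{bmatrix},\qquad
G^k=\begin{bmatrix}G^k_1&G^k_2&G^k_3\end{bmatrix}
=R_k^{-1}\bigl(\bB_k^\top P^k+S_k^\top L_k\bigr).
\]
Let $\bar A_t\in\R^{Kn\times Kn}$ and $\bar m_t\in\R^{Kn}$ have the $k$th block
rows
\begin{equation}\label{eq:bars}
\bar A_k=(A_k-B_kG^k_1)\mathbf{e}_k+F^\pi_k-B_kG^k_2,\qquad
\bar m_k=b_k-B_kG^k_3 ,
\end{equation}
and put
\[
\bA_k=\begin{bmatrix}A_k&F^\pi_k&b_k\\0&\bar A&\bar m\\0&0&0\end{bmatrix}.
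\]
The Riccati system for $(P^1,\dots,P^K)$ is
\begin{equation}\label{eq:riccati}
\begin{cases}
-\dot P^k=\bA_k^\top P^k+P^k\bA_k+L_k^\top Q_kL_k-(G^k)^\top R_kG^k
+\gamma_k^{-1}P^k\Sigma_k\Sigma_k^\top P^k,\\[2pt]
P^k_T=L_k^\top\hat Q_kL_k .
\end{cases}
\end{equation}

\begin{assumption}\label{ass:riccati}
System \eqref{eq:riccati} has a symmetric, absolutely continuous solution on
$[0,T]$.
\end{assumption}

Given this solution, we set
$\psi^k_t=\int_t^T\tr(\Sigma_k^\top P^k_s\Sigma_k)\,ds$. The candidate mean field
is the unique solution of the linear equation
\begin{equation}\label{eq:mf}
d\bar x_t=(\bar A_t\bar x_t+\bar m_t)\,dt+\one\sigma_0\,dw^0_t,
\qquad\bar x_0=\one\mu .
\end{equation}

The next two remarks compare this formulation with that of \citet{RF2024}. They
are not used in the proofs.

\begin{remark}\label{rem:blocks}
Omit $k$, put $\Psi=\phi+\psi$, and let $C_{jl}$ denote the blocks of
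$\gamma^{-1}P\Sigma\Sigma^\top P-G^\top RG$. Block by block, \eqref{eq:riccati}
reads
\begin{align*}
-\dot\Pi&=A^\top\Pi+\Pi A+Q+C_{11},\\
-\dot\Lambda&=A^\top\Lambda+\Pi F^\pi+\Lambda\bar A-QH^\pi+C_{12},\\
-\dot\Upsilon&=A^\top\Upsilon+\Pi b+\Lambda\bar m-Q\eta+C_{13},\\
-\dot\Delta&=(F^\pi)^\top\Lambda+\Lambda^\top F^\pi+\bar A^\top\Delta
+\Delta\bar A+(H^\pi)^\top QH^\pi+C_{22},\\
-\dot\Gamma&=(F^\pi)^\top\Upsilon+\bar A^\top\Gamma+\Lambda^\top b
+\Delta\bar m+(H^\pi)^\top Q\eta+C_{23},\\
-\dot\Psi&=2b^\top\Upsilon+2\bar m^\top\Gamma+\eta^\top Q\eta+C_{33}
+\tr(\Sigma^\top P\Sigma).
\end{align*}
These equations and their terminal values are those of
\citet[Theorem 3]{RF2024}, except in the equation for $\Delta$. There the term
$\bar A^\top\Delta+\Delta\bar A$ is printed with the opposite sign, and
$2(F^\pi)^\top\Lambda$ is not symmetrized. Both are misprints. That equation is
obtained there by cancelling the terms quadratic in $\bar x$ in a condition
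denoted $\zeta(u)=0$, and the cancellation gives the form shown here.
\end{remark}

\begin{remark}\label{rem:needed}
Assumption~\ref{ass:riccati} is implicit in \citet{RF2024}, whose feedback is
defined through the solution. It does not follow from the other assumptions.
Take $K=n=m=r=1$ and $\hat Q_1=R_1=\sigma_1=\gamma_1=1$, with all other
coefficients and the initial states equal to zero. Then $\Pi_t=1/(1-T+t)$, which
blows up in $[0,T]$ when $T\ge1$. In that case every control costs at least
$\log\E\exp((w^i_T)^2/2)=\infty$.
\end{remark}

\subsection{An Expectation Identity}

The following lemma says that, under a logarithmic bound on the volatility, the
stochastic integral may be dropped when taking expectations. No moment of any of
the processes is assumed finite.

\begin{lemma}\label{lem:key}
Let $W$ be an $(\mathcal{F}_t)$-Brownian motion, and let $Y\ge1$ be a continuous
adapted process with
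\[
dY_t=Y_t\bigl(\alpha_t\,dt+h_t^\top dW_t\bigr),
\]
where $\alpha$ and $h$ are progressively measurable, $\alpha\ge0$, and
$\int_0^T\alpha_t\,dt<\infty$ almost surely. Suppose that
$|h_t|^2\le c\log Y_t$ on $[0,T]$ for a constant $c\ge0$. Then, in $[1,\infty]$,
\begin{equation}\label{eq:key}
\E[Y_T]=\E[Y_0]+\E\int_0^TY_t\alpha_t\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Stop the process when $|\int_0^tY_sh_s^\top dW_s|$ first reaches $j$. The stopped
integral is bounded and has mean zero. Taking expectations and letting
$j\to\infty$, Fatou's lemma gives ``$\le$'' in \eqref{eq:key}.

For the reverse inequality, fix $\lambda\ge1$ and put
\[
\ell_t=\lambda e^{ct},\qquad\varepsilon_t=e^{-\ell_t},\qquad
p_t=\frac1{1+\varepsilon_tY_t},\qquad Z_t=p_tY_t .
\]
Then $0<p\le1$ and $0<Z\le e^{\ell_T}$. Since $\ell\ge1$, we have
$\log Y=\ell+\log(\varepsilon Y)\le\ell+\varepsilon Y\le\ell/p$, and hence
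\begin{equation}\label{eq:ph}
p\,|h|^2\le c\,\ell .
\end{equation}
At $(\varepsilon_t,Y_t)$, the function $y/(1+\varepsilon y)$ has derivatives
$\partial_y=p^2$, $\partial^2_y=-2\varepsilon p^3$ and
$\partial_\varepsilon=-Z^2$. As $\dot\varepsilon=-c\ell\varepsilon$, It\^o's
formula gives
\[
dZ=p^2Y\alpha\,dt+\varepsilon Z^2\bigl(c\ell-p|h|^2\bigr)dt+pZ\,h^\top dW .
\]
By \eqref{eq:ph}, the second term is nonnegative and
$|pZh|\le e^{\ell_T}\sqrt{c\ell_T}$. The stochastic integral thus has mean zero,
so that
\[
\E[Y_T]\ge\E[Z_T]\ge\E[p_0Y_0]+\E\int_0^Tp_t^2\,Y_t\alpha_t\,dt .
\]
As $\lambda\uparrow\infty$ we have $p_t\uparrow1$, and monotone convergence gives
``$\ge$'' in \eqref{eq:key}.
\end{proof}

\subsection{Linear Feedback Representation of Optimal Control}

Fix an agent $i\in\mathcal{I}_k$. For $u\in\mathcal{U}$, with extended state
$z_t=(x^i_t,\bar x_t,1)$, define
\begin{equation}\label{eq:Y}
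V_t=\tfrac12\bigl(z_t^\top P^k_tz_t+\psi^k_t\bigr),\qquad
Y_t=\exp\biggl(\frac1{\gamma_k}\Bigl(V_t+\int_0^tf^k(L_kz_s,u_s)\,ds\Bigr)\biggr).
\end{equation}
Note that $V_0$ does not depend on $u$.

\begin{theorem}\label{thm:opt}
Suppose that Assumptions~\ref{ass:init}--\ref{ass:riccati} hold and that $\bar x$
is given by \eqref{eq:mf}. For every $u\in\mathcal{U}$, we have in $[1,\infty]$
\begin{equation}\label{eq:formula}
e^{J^{i,\infty}(u)/\gamma_k}=\E\bigl[e^{V_0/\gamma_k}\bigr]
+\frac1{2\gamma_k}\,\E\int_0^TY_t\,\|u_t+G^k_tz_t\|^2_{R_k}\,dt .
\end{equation}
Consequently the feedback $u^{i,*}_t=-G^k_tz_t$, that is,
\begin{equation}\label{eq:ustar}
u^{i,*}_t=-R_k^{-1}\Bigl[(B_k^\top\Pi^k_t+S_k^\top)x^i_t
+(B_k^\top\Lambda^k_t-S_k^\top H^\pi_k)\bar x_t
+B_k^\top\Upsilon^k_t-S_k^\top\eta_k\Bigr],
\end{equation}
minimizes $J^{i,\infty}$ over $\mathcal{U}$, and its cost is
$\gamma_k\log\E[e^{V_0/\gamma_k}]$. If this cost is finite, for instance if
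$x^i_0$ is bounded, the minimizer is unique up to
$dt\otimes d\mathbb{P}$-null sets.
\end{theorem}

\begin{proof}
We omit the index $k$. By \eqref{eq:riccati} and the relation
$RG=\bB^\top P+S^\top L$, for almost every $t$ and all $\zeta\in\R^d$,
$v\in\R^m$,
\begin{equation}\label{eq:square}
\tfrac12\zeta^\top\dot P\zeta+\zeta^\top P(\bA\zeta+\bB v)+f(L\zeta,v)
=\tfrac12\|v+G\zeta\|_R^2-\tfrac1{2\gamma}|\Sigma^\top P\zeta|^2 .
\end{equation}

We first check that $P\ge0$. Fix $s\in[0,T]$, and solve
$\dot\zeta=(\bA-\bB G)\zeta$ on $[s,T]$ from an arbitrary $\zeta_s\in\R^d$. Since
$f\ge0$, identity \eqref{eq:square} with $v=-G\zeta$ shows that
$\zeta_t^\top P_t\zeta_t$ is nonincreasing. Thus
$\zeta_s^\top P_s\zeta_s\ge\|L\zeta_T\|^2_{\hat Q}\ge0$. It follows that also
$\psi\ge0$, and so
\begin{equation}\label{eq:lower}
\gamma\log Y_t\ge\tfrac12z_t^\top P_tz_t\ge0 .
\end{equation}

Now let $W=(w^i,w^0)$. By \eqref{eq:state} and \eqref{eq:mf}, we have
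$dz=(\bA z+\bB u)\,dt+\Sigma\,dW$. In It\^o's formula for $V$, the trace term
cancels against $\dot\psi$, and \eqref{eq:square} gives
\[
d\log Y=\bigl(\alpha-\tfrac12|h|^2\bigr)dt+h^\top dW,\qquad
\alpha=\frac1{2\gamma}\|u+Gz\|_R^2,\qquad h=\frac1\gamma\Sigma^\top Pz .
\]
Equivalently, $dY=Y(\alpha\,dt+h^\top dW)$. Here
$\int_0^T\alpha_t\,dt<\infty$ almost surely, because $u\in\mathcal{U}$ and $z$ is
continuous. Applying the Cauchy--Schwarz inequality for the form $P_t$ to each
column of $\Sigma$, and then using \eqref{eq:lower}, we get
\[
|h_t|^2\le\frac{\tr(\Sigma^\top P_t\Sigma)}{\gamma^2}\,z_t^\top P_tz_t
\le c\log Y_t,\qquad
c=\frac2\gamma\max_{0\le s\le T}\tr(\Sigma^\top P_s\Sigma).
\]
Lemma~\ref{lem:key} therefore applies. Since $V_T=g(Lz_T)$, we have
$\E[Y_T]=e^{J^{i,\infty}(u)/\gamma}$, and \eqref{eq:key} is \eqref{eq:formula}.

The linear closed-loop equation $dz=(\bA-\bB G)z\,dt+\Sigma\,dW$ has a unique
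continuous solution, so $u^{i,*}\in\mathcal{U}$. The last term of
\eqref{eq:formula} is nonnegative. As $Y\ge1$ and $R>0$, it vanishes exactly when
$u=-Gz$ almost everywhere. In that case $z$ solves the closed-loop equation, and
so $u=u^{i,*}$ almost everywhere. The remaining assertions follow.
\end{proof}

\begin{remark}
The control $u^{i,*}$ is a continuous linear feedback that depends only on
$x^i_0$, $w^i$ and $w^0$. By variation of constants, it satisfies
$\E\int_0^T|u^{i,*}_t|^2dt<\infty$ whenever $x^i_0$ is square integrable. It is
then in the smaller admissible class of \citet{RF2024}, and optimal there.
\end{remark}

\begin{remark}
The density property on which the variational proof rests
\citep[Theorem 2]{RF2024} is here a consequence. Take $u=u^{i,*}$, so that
$\alpha=0$, and let $O\in\mathcal{F}_0$. Lemma~\ref{lem:key}, applied to the
process equal to $Y$ on $O$ and to $1$ elsewhere, gives
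$\E[Y_T1_O]=\E[Y_01_O]$. Hence $\E[Y_T\,|\,\mathcal{F}_0]=Y_0$, and $Y_T/Y_0$ is
a probability density.
\end{remark}

\subsection{Nash Equilibrium}

It remains to show that the population reproduces \eqref{eq:mf}, even when one
agent deviates.

\begin{definition}[Nash Equilibrium]
Feedback laws $u^j_t=\varphi^k(t,x^j_t,\bar x_t)$, $j\in\mathcal{I}_k$, form a
Nash equilibrium if the following two conditions hold.
\begin{itemize}
\item[(i)] There is a unique consistent mean field when all agents follow these
laws, and also when any one agent uses a control $u\in\mathcal{U}$ instead.
\item[(ii)] No such deviation lowers the cost of the deviating agent.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:nash}
Under Assumptions~\ref{ass:init}--\ref{ass:riccati}, the feedback laws
\eqref{eq:ustar} form a Nash equilibrium of the infinite-population model. The
equilibrium mean field is the solution of \eqref{eq:mf}, and in equilibrium
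$\bar x^k_t=\E[x^j_t\,|\,w^0_s,\ s\le t]$ for every $j\in\mathcal{I}_k$.
\end{theorem}

\begin{proof}
Let $\bar x$ be an arbitrary mean field, and suppose that all agents, with at
most one exception, use \eqref{eq:ustar}. Put $D_k=A_k-B_kG^k_1$. By linearity,
the state of a non-deviating agent $j\in\mathcal{I}_k$ is $x^j=\nu^k+\delta^j$,
where
\begin{align*}
d\nu^k&=\bigl(D_k\nu^k+(F^\pi_k-B_kG^k_2)\bar x+\bar m_k\bigr)dt+\sigma_0\,dw^0,
&\nu^k_0&=\mu,\\
d\delta^j&=D_k\delta^j\,dt+\sigma_k\,dw^j,&\delta^j_0&=x^j_0-\mu .
\end{align*}
Each $\delta^j_t$ is a linear function of $x^j_0-\mu$ plus a Wiener integral
against $w^j$. For fixed $t$ and $k$, these variables are therefore i.i.d.,
integrable, centered and independent of $w^0$. By the strong law of large
numbers, the limit in \eqref{eq:consistent} equals $\nu^k_t$. A deviating agent
changes only one term of the average and does not affect the limit.

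Thus $\bar x$ is consistent if and only if $\bar x^k=\nu^k$ for every $k$. By
\eqref{eq:bars} and uniqueness for the linear equation defining $\nu^k$, this
holds if and only if $\bar x$ solves \eqref{eq:mf}. This proves (i), with the
same mean field whether or not an agent deviates, and Theorem~\ref{thm:opt} then
gives (ii). Finally, the solution of \eqref{eq:mf} is adapted to $w^0$, so the
conditional expectation formula follows from $x^j=\bar x^k+\delta^j$.
\end{proof}

\section{Application: An Interbank Market Model}\label{sec:bank}

We illustrate Assumption~\ref{ass:riccati} with the interbank model of
\citet{CFS2015}, in the risk-sensitive form of \citet{RF2024}. Here $K=n=m=r=1$,
the state $x^i$ is the log-reserve of bank $i$, and $\bar x$ is the market state.
The parameters are
\begin{gather*}
A=-a,\quad F=a,\quad B=H=R=1,\quad\eta=0,\quad S=\xi,\quad Q=q,\quad
\hat Q=\hat q,\\
\sigma_1=\sigma\sqrt{1-\rho^2},\qquad\sigma_0=\sigma\rho,
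\end{gather*}
with $0\le\rho\le1$, $\hat q\ge0$ and $q\ge\xi^2$.

\begin{proposition}
Suppose that Assumption~\ref{ass:init} holds and that
$\kappa:=1-\sigma^2(1-\rho^2)/\gamma\ge0$. Then Assumption~\ref{ass:riccati}
holds for every $T$, and the equilibrium of Theorem~\ref{thm:nash} is
\[
u^{i,*}_t=(\Pi_t+\xi)(\bar x_t-x^i_t),\qquad
d\bar x_t=b(t)\,dt+\sigma\rho\,dw^0_t ,
\]
where
\begin{equation}\label{eq:scalar}
-\dot\Pi=q-\xi^2-2(a+\xi)\Pi-\kappa\Pi^2,\qquad\Pi_T=\hat q .
\end{equation}
\end{proposition}

\begin{proof}
On its interval of existence, $\Pi$ solves a linear equation with coefficient
$-2(a+\xi)-\kappa\Pi$, source $q-\xi^2\ge0$ and terminal value $\hat q\ge0$.
Hence $\Pi\ge0$. It follows that $-\dot\Pi\le q-\xi^2+2|a+\xi|\Pi$, which rules
out blow-up backward in time.

Let $L=[1\ \ {-1}\ \ 0]$ and $P=\Pi L^\top L$. Then $G=(\Pi+\xi)L$, so
\eqref{eq:bars} gives $\bar A=0$ and $\bar m=b$. Moreover, $L\bA=-aL$ and
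$L\Sigma=[\sigma\sqrt{1-\rho^2}\ \ 0]$. Therefore \eqref{eq:riccati} is
\eqref{eq:scalar} multiplied by $L^\top L$, and the stated formulas are
\eqref{eq:ustar} and \eqref{eq:mf}.
\end{proof}

In this range of parameters, risk aversion changes how strongly each bank tracks
the market, while the market state itself does not depend on $\gamma$.

\section{Conclusion}\label{sec:concl}

For risk-averse agents with convex quadratic costs, a solution of the Riccati
system on $[0,T]$ can be shown to give a Nash equilibrium of the
infinite-population game without leaving the original probability measure.
Completing the square makes the drift of $Y$ nonnegative, and nonnegativity of
the costs bounds its squared relative volatility by $c\log Y$.
Lemma~\ref{lem:key} turns these two facts into the cost formula
\eqref{eq:formula}.

The argument uses the signs of $\gamma_k$, $f^k$ and $g^k$, so it does not cover
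risk-seeking agents or indefinite costs. General conditions for solvability of
\eqref{eq:riccati}, and the approximate Nash property in the finite game, are
separate questions that we have not addressed.

\end{document}
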